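# Optimal-Size Bilinear Formulations for Two-way Partial AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-way partial AUC (TPAUC) compares the lowest-scored positives with the highest-scored negatives. Its exact surrogate loss is currently optimized through a min-max problem that is not bilinear, and the obvious bilinear form has one dual variable per positive–negative pair. We ask how large a bilinear formulation has to be. For the hinge loss at fixed TPR and FPR levels, the answer is $\Theta(n\log n_{\min})$ linear inequalities, where $n$ is the sample size and $n_{\min}$ is the size of the smaller class. To our knowledge, no subquadratic formulation was known even for ordinary AUC. If at most $n^{1/8}$ examples are selected per class, the answer drops to $\Theta(n)$, below the cost of any comparator network that performs the selection. For general convex losses, we obtain relative error $\epsilon$ with $O(n\log n)$ linear inequalities and $\tilde O(1/\epsilon)$ loss terms, and we prove a nearly matching lower bound on the number of terms.

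## 1 Introduction

The area under the ROC curve (AUC) is the fraction of positive–negative pairs that a model orders correctly. TPAUC keeps the part of the curve with true positive rate (TPR) at least $1-\theta_0$ and false positive rate (FPR) at most $\theta_1$. Its surrogate loss is therefore a sum over pairs, and the pairs that enter the sum depend on the model.

Zhu et al. (2022) expressed this selection exactly by giving each positive example its own threshold. Zhou et al. (2025) developed the primal-dual methods STACO1 and STACO2 for the resulting min-max problem. One of the obstacles they identify is that the coupling between primal and dual variables is not bilinear. For the hinge loss, bilinearity can be restored by dualizing each of the $n_+n_-$ pairwise terms. This raises a question:

> *What is the smallest bilinear formulation of the exact TPAUC loss?*

Sorting evaluates the hinge loss in $O(n\log n)$ time, but fast evaluation does not imply a small formulation, as the matching polytope shows (Rothvoss, 2017). Nor can any pair be discarded, since each pair is the only active one for some scores.

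We show that near-linear size is nevertheless enough. Once each class is sorted, the pairwise hinge loss is a linear function of the two sorted lists and their merge. All three sorting operations can be replaced by linear inequalities without changing the optimal value.

**Table 1:** Formulations of the partial AUC loss. Here $\kappa$ and $K$ are the smaller and the larger of the two numbers of selected examples.

| Formulation | Loss | Accuracy | Size |
|---|---|---|---|
| Narasimhan & Agarwal (2017), one-way | hinge | exact | exponential |
| Zhu et al. (2022); Zhou et al. (2025) | general | exact | $\Theta(n_+n_-)$ |
| Theorem 4.2 | hinge | exact | $O(n\log 2\kappa)$ |
| Theorem 4.4 | hinge | exact | $2n+O(K^8+n^{4/5})$ |
| Theorem 4.3 (lower bound) | hinge | exact | $\Omega(n+K\log 2\kappa)$ |
| Theorem 4.6 | general convex | factor $1\pm\epsilon$ | $O(n\log n)+\tilde O(1/\epsilon)$ |

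The contributions are as follows.

- We determine the smallest size of an exact formulation of the hinge TPAUC loss at fixed levels $\theta_0,\theta_1$, up to a constant factor. As a consequence, a linear model in dimension $d$ can be trained to high accuracy in $\tilde O((n+d)^{2.38})$ operations.
- For narrow windows, we give a linear-size formulation based on Reed–Solomon codes. This is again optimal up to a constant factor.
- We give one convex formulation that approximates the TPAUC loss for all convex surrogates, including the squared hinge and logistic losses. It needs no boundedness or Lipschitz assumption.

## 2 Related Work

**Two-way Partial AUC.** Work on the exact loss has concentrated on stochastic algorithms for its compositional form (Zhu et al., 2022; Hu et al., 2023; Zhou et al., 2025). Formulations with $O(n)$ terms are known for the square loss (Shao et al., 2022; Jiang et al., 2025). They expand the square into per-example terms, which is not possible for the hinge.

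**Pairwise Losses.** Joachims (2005) and Narasimhan & Agarwal (2017) use exponentially many constraints together with a fast separation routine. Rust & Hocking (2023) evaluate the all-pairs squared hinge loss in log-linear time. Sampling $O(\epsilon^{-2})$ pairs gives additive error $\epsilon$ for a fixed model and a bounded loss (Clémençon et al., 2016). None of these gives a small exact program.

**Extended Formulations.** The closest work is by Goemans (2015). He described the permutahedron with $O(n\log n)$ inequalities using a sorting network, and proved optimality by counting faces. Kaibel & Pashkovich (2011) generalized the construction. We use both of Goemans's ideas. Applying the construction to each class separately handles the selection, but it leaves one hinge per selected pair. We remove these with an analogue of the rank-sum identity of Mann & Whitney (1947).

Our linear-size formulation takes a disjunction (Balas, 1979) over hash functions, as Kaibel et al. (2012) do for small matchings. The additional step is to compress the branches so that the $n$ examples are paid for only once. This use of Reed–Solomon codes goes back to Kautz & Singleton (1964). For general losses we use the Hammersley point set and a Koksma–Hlawka argument (see Matoušek, 1999).

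### 2.1 Notations and Definitions

Write $[t]_+=\max(t,0)$, $[r]=\{1,\dots,r\}$ and $a(R)=\sum_{i\in R}a_i$. A vector is *sorted* if it is non-increasing, and $\xi^\downarrow$ is the sorted rearrangement of $\xi$. We write $\xi\preceq\zeta$ if $\zeta$ is sorted and $\xi$ is a convex combination of permutations of $\zeta$. The notation $\tilde O$ hides logarithmic factors.

## 3 Compact Formulations for TPAUC Maximization

There are $n_+$ positives $x_i$ and $n_-$ negatives $x_j$, and $n=n_++n_-$. Let
$$k_1=\lfloor n_+\theta_0\rfloor,\quad k_2=\lfloor n_-\theta_1\rfloor,\quad \kappa=\min(k_1,k_2),\quad K=\max(k_1,k_2).$$
For a model $h_w$ and a margin $\mu$, put $u_i=\mu-h_w(x_i)$ and $v_j=h_w(x_j)$. Up to the factor $1/(n_+n_-)$, the TPAUC loss with a convex non-decreasing surrogate $\ell$ is
$$
F_\ell(u,v)=\sum_{i\le k_1}\sum_{j\le k_2}\ell(u_i^\downarrow+v_j^\downarrow)=\max_{|I|=k_1,\,|J|=k_2}\ \sum_{i\in I,\,j\in J}\ell(u_i+v_j). \tag{1}
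$$
It is convex, and invariant under permutations within each class. We write $F$ for the hinge case $\ell=[\cdot]_+$. Ordinary AUC corresponds to $k_1=n_+$ and $k_2=n_-$.

**Definition 3.1.** A *bilinear formulation of size $m$* of a function $G:\mathbb R^n\to\mathbb R$ is an identity
$$
G(u,v)=\max_{y\in\mathcal Y}\ \langle y,M(u,v)\rangle\quad\text{for all }(u,v), \tag{2}
$$
where $M$ is affine and $\mathcal Y$ is defined by $m$ linear inequalities and any number of linear equations.

By linear programming duality, (2) is equivalent to writing $G$ as the minimum of a linear program with $m$ inequalities and right-hand sides affine in $(u,v)$. We use whichever form is convenient. For a linear model, (2) makes training a bilinear saddle-point problem in $(w,y)$.

The following lemma turns sorting into linear constraints.

**Lemma 3.2** (Goemans, 2015; Kaibel & Pashkovich, 2011). *If $r$ numbers can be sorted by a network of $C$ comparators, then the relation $\xi\preceq\zeta$ on $\mathbb R^r\times\mathbb R^r$ is the projection of a linear system with $2C+r-1$ inequalities.*

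One can take $C=O(r\log r)$ (Ajtai et al., 1983), or $C=O(r\log^2r)$ with a small constant (Batcher, 1968).

### 3.1 Formulations

**Three sorts for the hinge loss.** Our basic formulation contains no pairwise term.

**Lemma 3.3.** *Let $k=k_1+k_2$. Then*
$$
\begin{aligned}
F(u,v)=\min_{\tilde u,\tilde v,z}\quad&\sum_{p\le k}(k-p)z_p-\sum_{i\le k_1}(k_1-i)\tilde u_i+\sum_{j\le k_2}(k_1+j-1)\tilde v_j\\
\text{s.t.}\quad&u\preceq\tilde u,\qquad v\preceq\tilde v,\qquad(\tilde u_1,\dots,\tilde u_{k_1},-\tilde v_1,\dots,-\tilde v_{k_2})\preceq z.
\end{aligned}\tag{3}
$$

By Lemma 3.2, this is a linear program of size $O(n\log n)$. Both lemmas are proved in Appendix A.1.

**Hashing for narrow windows.** When few examples are selected, we hash them into a small instance. Let $q$ be the least prime with $q\ge\max(4K^2,n^{1/5})$. Assign distinct polynomials of degree at most $4$ over $\mathbb F_q$ to the examples, written $f_i$ for positives and $f_j$ for negatives. Any two agree at no more than four points.

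The polyhedron $\mathcal Y$ has three groups of variables.

**(H1)** There are weights $\lambda_g\ge0$, $g\in\mathbb F_q$, that sum to one. For each $g$ there is a $q\times q$ matrix $\Gamma^g$ with entries in $[0,\lambda_g]$. Its row sums $\alpha^g_c$, column sums $\beta^g_c$ and total $\sigma_g$ satisfy
$$\alpha^g_c\le k_2\lambda_g,\qquad\beta^g_c\le k_1\lambda_g,\qquad\sigma_g\le k_1k_2\lambda_g.$$

**(H2)** For all $g,g'\in\mathbb F_q$ there are nonnegative $q\times q$ matrices $A^{g,g'}$ and $B^{g,g'}$, with row sums $\alpha^g$ and $\beta^g$ respectively. Abbreviate
$$
\hat a_i^g=\frac1q\sum_{g'}A^{g,g'}\big(f_i(g),f_i(g')\big),\qquad \hat b_j^g=\frac1q\sum_{g'}B^{g,g'}\big(f_j(g),f_j(g')\big).
$$

**(H3)** There are vectors $a\in\mathbb R^{n_+}$ and $b\in\mathbb R^{n_-}$ with
$$
0\le a_i\le\sum_g\hat a_i^g,\qquad 0\le b_j\le\sum_g\hat b_j^g,\qquad\sum_ia_i=\sum_jb_j=\sigma:=\sum_g\sigma_g .
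$$

The objective is $\langle a,u\rangle+\langle b,v\rangle$. The point $g$ hashes examples to buckets, and (H2) returns the weight of a bucket to its members. Some weight leaks to other members of the bucket. We show that the leak is too small to change the maximum.

**Sparse rank pairs for general losses.** For a sparse nonnegative matrix $\omega$ supported on $[k_1]\times[k_2]$, define the convex program
$$
\tilde F_\ell(u,v)=\inf\Big\{\sum_{i,j}\omega_{ij}\,\ell(\tilde u_i+\tilde v_j):\ u\preceq\tilde u,\ v\preceq\tilde v\Big\}. \tag{4}
$$
The support of $\omega$ is a fixed set of pairs of *ranks*. The examples that occupy those ranks change with the model.

## 4 Analysis

We treat the hinge loss first and general losses second.

### 4.1 Assumptions

**Assumption 4.1.** The loss $\ell:\mathbb R\to[0,\infty)$ is convex and non-decreasing, and $k_1,k_2\ge1$.

### 4.2 Hinge Case

**Theorem 4.2.** *$F$ has a bilinear formulation of size $O(n\log2\kappa)$. The number of its variables and of its nonzero coefficients obeys the same bound.*

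**Remark.** The proof is in Appendix A.2.1. It reduces $\log n$ to $\log2\kappa$ by reading the per-example thresholds of Zhu et al. (2022) as shifts of the scores. Since $F_\ell$ is linear in $\ell$, a piecewise linear loss with $r$ kinks has size $O(rn\log2\kappa)$.

For a sense of scale, take the HIGGS training set of Zhou et al. (2025) with $\theta_0=\theta_1=0.5$. With Batcher's networks, (3) has about $1.4\times10^9$ inequalities. The all-pairs program has about $1.7\times10^{11}$.

**Theorem 4.3.** *Every bilinear formulation of $F$ has size at least*
$$\max\{n-1,\ K\log_2(\kappa+1)\}.$$
*If $(1-\epsilon)F\le G\le(1+\epsilon)F$, every bilinear formulation of $G$ has size at least*
$$
K\log_2\frac{\kappa+1}{2e(1+\sqrt{8\epsilon}\,\kappa)}.
$$

**Remark.** The proof is in Appendix A.2.2. Theorems 4.2 and 4.3 match whenever $K=\Omega(n)$. In particular, for fixed $\theta_0,\theta_1$ the optimal size is $\Theta(n\log 2n_{\min})$, where $n_{\min}=\min(n_+,n_-)$. Allowing relative error $\kappa^{-\delta}$ for a fixed $\delta>0$ saves only a constant factor.

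For ordinary AUC, $F$ is the support function of the polytope of degree sequences of bipartite graphs. The two theorems therefore determine the extension complexity of that polytope up to a constant factor.

For small $K$, one might expect the upper bound to be the truth. Indeed, any comparator network that selects the $k$ largest of $n$ numbers has at least $(n-k)\lceil\log_2(k+1)\rceil$ comparators (Alekseev's theorem; see Knuth, 1998, §5.3.4). Linear programs can do better.

**Theorem 4.4.** *The system (H1)–(H3) is a bilinear formulation of $F$ of size $2n+O(K^8+n^{4/5})$. Hence the optimal size is $\Theta(n)$ whenever $K\le n^{1/8}$.*

**Remark.** The proof is in Appendix A.2.3. The inequalities in (H3) are not sparse, so this theorem bounds the size and not the number of nonzero coefficients.

**Corollary 4.5.** *Let $h_w(x)=w^\top x$ with $w\in[-R,R]^d$ and $R\ge2$. Suppose the margin and all features are at most $R$ in absolute value. For $\epsilon\in(0,1)$, an $\epsilon$-minimizer of the hinge TPAUC loss can be computed in $O((n+d)^{2.38}\log(R/\epsilon))$ expected arithmetic operations.*

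**Remark.** The proof is in Appendix A.2.4. The gain is for large $d$, as in kernel expansions with $d=\Theta(n)$. There, cutting-plane methods give $\tilde O(n^3)$ (Jiang et al., 2020). Even for ordinary AUC, the solver of Lee & Sidford (2015) gives $\tilde O(n^{2.5})$ on the all-pairs program. The bound for STACO1 grows as $\epsilon^{-2}$.

### 4.3 General Convex Case

An *$N$-term $\epsilon$-formulation* consists of weights $\omega_1,\dots,\omega_N>0$ and a convex set $\mathcal K\subseteq\mathbb R^n\times\mathbb R^N$, both independent of $\ell$, such that
$$
(1-\epsilon)F_\ell(u,v)\le\inf\Big\{\sum_{p\le N}\omega_p\ell(z_p):(u,v,z)\in\mathcal K\Big\}\le(1+\epsilon)F_\ell(u,v) \tag{5}
$$
for all $(u,v)$ and all $\ell$ satisfying Assumption 4.1.

**Theorem 4.6.** *Let $0<\epsilon\le1/6$.*

1. *For an explicit $\omega$, program (4) is an $N$-term $\epsilon$-formulation with $O(n\log n)$ linear inequalities and*
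$$N=O\big(\epsilon^{-1}\log(1/\epsilon)\log(2k_1)\log(2k_2)\big).$$
2. *Every $N$-term $\epsilon$-formulation has $N\ge K/(2+12\epsilon K)$, however complicated $\mathcal K$ is.*

**Remark.** The proof is in Appendix A.3. For $\epsilon\ge1/K$, the optimal number of loss terms is thus $1/\epsilon$ up to logarithmic factors. Taking $\epsilon=1/n$ gives a convex program of total size $\tilde O(n)$ whose relative error is at most $1/n$ for every model.

## 5 Conclusion

The exact hinge TPAUC loss has a bilinear formulation of size $\Theta(n\log n_{\min})$ at fixed TPR and FPR levels, and of size $\Theta(n)$ for narrow windows. Every convex surrogate has a near-linear formulation with relative error $1/n$.

Two questions remain open. For $n^{1/8}\ll K\ll n$, our hinge bounds differ by a factor of up to $\log2\kappa$. For the squared hinge loss, we do not know whether an exact second-order cone formulation of near-linear size exists. The results are theoretical, and we have not measured solver performance.

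## A Proof

### A.1 Preliminary Lemmas

**Lemma A.1.** *If $\Phi$ is convex and permutation invariant and $\xi\preceq\zeta$, then $\Phi(\xi)\le\Phi(\zeta)$.*

This is Jensen's inequality. We also apply it to a subset of the scores of one class, with the other arguments of $F_\ell$ held fixed.

**Lemma A.2.** *Let $u,v$ be sorted and let $\ell$ satisfy Assumption 4.1. There are numbers $\Delta_{rs}\ge0$ such that every $n_+\times n_-$ matrix $\omega$ satisfies*
$$
\sum_{i,j}\omega_{ij}\,\ell(u_i+v_j)=\sum_{r,s}\Delta_{rs}\;\omega([r]\times[s]).
$$
*In particular, $F_\ell(u,v)=\sum_{r,s}\Delta_{rs}\min(r,k_1)\min(s,k_2)$.*

*Proof.* Put $L_{ij}=\ell(u_i+v_j)$, with $L_{ij}=0$ if $i>n_+$ or $j>n_-$. Define
$$\Delta_{rs}=L_{rs}-L_{r+1,s}-L_{r,s+1}+L_{r+1,s+1}.$$
For $r<n_+$ and $s<n_-$, this is nonnegative by convexity of $\ell$. In the last row and column it is nonnegative by monotonicity, and at the corner because $\ell\ge0$. Telescoping gives $L_{ij}=\sum_{r\ge i,\,s\ge j}\Delta_{rs}$, and exchanging sums gives the identity. For the last claim, take $\omega$ to be the indicator of $[k_1]\times[k_2]$. ∎

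**Lemma A.3.** *Let $\Lambda\in[0,1]^{n_+\times n_-}$ have row sums at most $k_2$, column sums at most $k_1$ and total at most $k_1k_2$. Then $\sum_{i,j}\Lambda_{ij}\ell(u_i+v_j)\le F_\ell(u,v)$.*

*Proof.* Permute rows and columns so that $u,v$ are sorted. Then
$$\Lambda([r]\times[s])\le\min\{rs,\ rk_2,\ k_1s,\ k_1k_2\}=\min(r,k_1)\min(s,k_2).$$
Apply Lemma A.2. ∎

**Proof of Lemma 3.2.** Introduce a variable for each wire segment of the network, with inputs $\xi$ and outputs $\zeta$. For a comparator with inputs $t_1,t_2$, larger output $t_1'$ and smaller output $t_2'$, impose
$$t_1'+t_2'=t_1+t_2,\qquad t_1'\ge t_1,\qquad t_1'\ge t_2.$$
Also impose $\zeta_1\ge\dots\ge\zeta_r$.

These constraints make $(t_1,t_2)$ a convex combination of $(t_1',t_2')$ and $(t_2',t_1')$. By induction along the network, they imply $\xi\preceq\zeta$.

Conversely, fix a sorted $\zeta$. The feasible inputs form a convex set. Running the network shows that this set contains every permutation of $\zeta$, so it contains every $\xi\preceq\zeta$. ∎

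**Proof of Lemma 3.3.** For $\xi\in\mathbb R^k$, let $\Phi(\xi)=\sum_{p<p'}\max(\xi_p,\xi_{p'})$. This function is convex and permutation invariant. On sorted vectors it equals $\sum_p(k-p)\xi_p$.

Take a feasible point and put $\xi=(\tilde u_1,\dots,\tilde u_{k_1},-\tilde v_1,\dots,-\tilde v_{k_2})$. Split the pairs in $\Phi(\xi)$ into two positives, two negatives, and one of each. Since $\tilde u,\tilde v$ are sorted and $\max(t,-t')=[t+t']_+-t'$,
$$
\Phi(\xi)=\sum_{i\le k_1}(k_1-i)\tilde u_i-\sum_{j\le k_2}(j-1)\tilde v_j+F(\tilde u,\tilde v)-k_1\sum_{j\le k_2}\tilde v_j .
$$
The objective of (3) therefore equals the left side of
$$
\Phi(z)-\Phi(\xi)+F(\tilde u,\tilde v)\ \ge\ F(\tilde u,\tilde v)\ \ge\ F(u,v). \tag{6}
$$
Both inequalities follow from Lemma A.1. They are equalities at $\tilde u=u^\downarrow$, $\tilde v=v^\downarrow$, $z=\xi^\downarrow$. ∎

### A.2 Hinge Case

#### A.2.1 Proof of Theorem 4.2

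The two classes play symmetric roles in (1), so assume $k_1=\kappa$. We use the symbol $F$ for any number of positive scores that is at least $\kappa$, keeping $k_1,k_2$ fixed.

**Step 1: Selecting the positives.** Split $u$ into blocks $u^1,\dots,u^T$ of length $\kappa$, the last possibly shorter. Put $\pi^1=u^1$. For $t\ge2$, impose
$$(\pi^{t-1},u^t)\preceq\zeta^t,$$
and let $\pi^t$ be the first $\kappa$ entries of $\zeta^t$.

Consider the value of $F$ on the positive scores $(\pi^{t-1},u^t,\dots,u^T)$. Replacing $(\pi^{t-1},u^t)$ by $\zeta^t$ cannot decrease it, by Lemma A.1. Deleting the entries of $\zeta^t$ after the first $\kappa$ leaves it unchanged, because $\kappa$ entries at least as large remain. Hence $F(\pi^T,v)\ge F(u,v)$. Equality holds when each $\zeta^t$ is the sorted rearrangement of its input.

This step uses $O(n_+\log2\kappa)$ inequalities.

**Step 2: Selecting the negatives.** The sum of the $k_2$ largest of the numbers $L_j$ is $\min_s\{k_2s+\sum_j[L_j-s]_+\}$, and the minimum is attained at the $k_2$-th largest (Ogryczak & Tamir, 2003). When all $L_j\ge0$, we may therefore require $s\ge0$. For such $s$ we have $[[t]_+-s]_+=[t-s]_+$. Applying this to each positive score gives
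$$
F(\pi^T,v)=\min_{s\in\mathbb R_+^\kappa}\Big\{k_2\sum_{i\le\kappa}s_i+\sum_{i\le\kappa}\sum_{j\le n_-}\big[(\pi^T_i-s_i)+v_j\big]_+\Big\}.
$$

**Step 3: Removing the pairs.** Split the negatives into $\lceil n_-/\kappa\rceil\le2n_-/\kappa$ blocks of length at most $\kappa$. The part of the double sum belonging to one block is an ordinary AUC hinge loss on at most $2\kappa$ scores. By Lemmas 3.2 and 3.3, it is the minimum of a linear program of size $O(\kappa\log2\kappa)$.

The three steps are nested minimizations, so they combine into one linear program of size $O(n\log2\kappa)$. Every constraint has $O(1)$ nonzero coefficients, and there are $O(n\log 2\kappa)$ variables and equations. ∎

#### A.2.2 Proof of Theorem 4.3

Consider a formulation (2) of size $m$.

**Dimension.** Suppose $G=F$. The maximum in (2) is always finite, so moving $y$ along the lineality space of $\mathcal Y$ does not change the function $\langle y,M(\cdot)\rangle$. This function is thus determined affinely by the $m$ slacks of $y$. Its gradient ranges over an affine space of dimension at most $m$.

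That space contains the gradient of $F$ at every point of differentiability. When all scores are negative, the gradient is $0$. When $u_i=v_j=1$ and all other scores are $-3$, it is $(e_i,e_j)$. These vectors span a space of dimension $n-1$, so $m\ge n-1$.

**Counting.** For each input, the maximizers in (2) form a face of $\mathcal Y$, and $\mathcal Y$ has at most $2^m$ nonempty faces. Choosing one point from each face shows that $G$ is a maximum of at most $2^m$ affine functions.

Assume $k_1=\kappa$ and $k_2=K$. Fix $u_i=\frac12-i$, set $v_j=0$ for $j>K$, and let the first $K$ entries of $v$ range over $[0,\kappa]$. Then
$$
F(u,v)=\sum_{j\le K}\ \max_{r\in\{0,\dots,\kappa\}}\Big(rv_j-\frac{r^2}2\Big)\le\frac12\|v\|_2^2,
$$
with equality at the $(\kappa+1)^K$ integer points.

Suppose the same affine function attains $G$ at two integer points $v,v'$. Then $G$ at their midpoint is at least the average of its values at $v$ and $v'$. With $Q=(\|v\|_2^2+\|v'\|_2^2)/4\le K\kappa^2/2$, this gives
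$$
(1-\epsilon)Q\le(1+\epsilon)\frac{\|v+v'\|_2^2}8=(1+\epsilon)\Big(Q-\frac{\|v-v'\|_2^2}8\Big).
$$
Hence $\|v-v'\|_2^2\le8\epsilon K\kappa^2$, and so $\|v-v'\|_1\le\rho K$ with $\rho=\sqrt{8\epsilon}\,\kappa$.

For $\epsilon=0$ this forces $v=v'$, so $2^m\ge(\kappa+1)^K$. In general, one affine function serves at most
$$2^K\binom{\lfloor\rho K\rfloor+K}{K}\le\big(2e(1+\rho)\big)^K$$
integer points. Dividing $(\kappa+1)^K$ by this number gives the second claim. ∎

#### A.2.3 Proof of Theorem 4.4

The system has $2n+O(q^4)$ inequalities, and $q=O(K^2+n^{1/5})$ by Bertrand's postulate. It remains to show that the maximum equals $F(u,v)$.

**Step 1: The value $F(u,v)$ is attained.** Let $I,J$ attain the maximum in (1). There are fewer than $K^2$ pairs inside $I$ or inside $J$, and each collides at no more than four points. Since $q\ge4K^2$, some $g$ makes $i\mapsto f_i(g)$ injective on $I$ and $j\mapsto f_j(g)$ injective on $J$.

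Let $E=\{(i,j)\in I\times J:u_i+v_j>0\}$, and let $a_i,b_j$ be the degrees in the graph $E$. Set $\lambda_g=1$ and
$$
\begin{aligned}
\Gamma^g\big(f_i(g),f_j(g)\big)&=1&&\text{for }(i,j)\in E,\\
A^{g,g'}\big(f_i(g),f_i(g')\big)&=a_i&&\text{for }i\in I\text{ and all }g',\\
B^{g,g'}\big(f_j(g),f_j(g')\big)&=b_j&&\text{for }j\in J\text{ and all }g'.
\end{aligned}
$$
Set all other weights and matrix entries to zero. By injectivity, (H1) and (H2) hold, $\hat a_i^g=a_i$ on $I$, and $\hat b_j^g=b_j$ on $J$. The degrees vanish outside $I$ and $J$, so (H3) holds as well. The objective is $\sum_{(i,j)\in E}(u_i+v_j)=F(u,v)$.

**Step 2: Bounding the leak.** Take any feasible point. Since $\hat a_i^g\le\alpha^g_{f_i(g)}\le k_2\lambda_g$, and similarly for negatives,
$$
a_i\le k_2,\qquad b_j\le k_1,\qquad\sigma\le k_1k_2. \tag{7}
$$

Fix $g$ and a set $R$ of positives with $1\le|R|\le k_1$. Let $R'=\{f_i(g):i\in R\}$. For $c\in R'$, let $R_c=\{i\in R:f_i(g)=c\}$ and $t=|R_c|$.

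Let $\nu_{g'}$ be the number of pairs in $R_c$ whose polynomials agree at $g'$. Then $\sum_{g'}\nu_{g'}\le4\binom t2$. At the point $g'$, no value is taken by more than $1+\nu_{g'}$ members of $R_c$. Row $c$ of $A^{g,g'}$ is nonnegative and sums to $\alpha_c^g$, so
$$
\hat a^g(R_c)\le\frac1q\sum_{g'}(1+\nu_{g'})\alpha_c^g\le\alpha_c^g+\frac{2t(t-1)}q\,k_2\lambda_g\le\alpha_c^g+(t-1)\lambda_g .
$$
The last inequality uses $2tk_2\le2K^2\le q$. Summing over $c\in R'$ gives
$$
\hat a^g(R)\le\alpha^g(R')+\lambda_g(|R|-|R'|). \tag{8}
$$
The same bound holds for $\hat b^g$, for a set $S$ of negatives with $1\le|S|\le k_2$ and its image $S'$.

**Step 3: The leak violates no cut condition.** We claim that all sets $R$ of positives and $S$ of negatives satisfy
$$
a(R)+b(S)-\sigma\le|R||S|. \tag{9}
$$
If either set is empty, this follows from $a(R)\le\sigma$ and $b(S)\le\sigma$. If $|S|>k_2$, the left side is at most $a(R)\le k_2|R|$, by (7). The case $|R|>k_1$ is symmetric.

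In the remaining case, inclusion–exclusion gives
$$\alpha^g(R')+\beta^g(S')-\sigma_g\le\Gamma^g(R'\times S')\le\lambda_g|R'||S'|.$$
Combining this with (8),
$$
\hat a^g(R)+\hat b^g(S)-\sigma_g\le\lambda_g\big(|R'||S'|+|R|-|R'|+|S|-|S'|\big)\le\lambda_g|R||S|.
$$
The last step holds because $|S|,|R'|\ge1$ and
$$|R||S|-|R'||S'|=(|R|-|R'|)\,|S|+|R'|\,(|S|-|S'|).$$
Summing over $g$ and using (H3) proves (9).

**Step 4: The value is at most $F(u,v)$.** By the max-flow min-cut theorem (Gale, 1957), nonnegative vectors $a,b$ with common total $\sigma$ are the row and column sums of some $\Lambda\in[0,1]^{n_+\times n_-}$ if and only if (9) holds. By (7), Lemma A.3 applies to this $\Lambda$. Therefore
$$
\langle a,u\rangle+\langle b,v\rangle=\sum_{i,j}\Lambda_{ij}(u_i+v_j)\le\sum_{i,j}\Lambda_{ij}[u_i+v_j]_+\le F(u,v).
$$
The matching lower bound for $K\le n^{1/8}$ is Theorem 4.3. ∎

#### A.2.4 Proof of Corollary 4.5

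We use the following result of Cohen et al. (2021), with the known bounds on matrix multiplication exponents. Suppose $\min\{c^\top\xi:A\xi=b,\ \xi\ge0\}$ has $N$ variables and linearly independent equations, and all feasible points satisfy $\|\xi\|_1\le D$. For $0<\delta\le1$, one can find $\xi\ge0$ with
$$
c^\top\xi\le\mathrm{OPT}+\delta D\|c\|_\infty,\qquad\|A\xi-b\|_1\le\delta\Big(D\sum_{i,j}|A_{ij}|+\|b\|_1\Big)
$$
in $O(N^{2.375}\log(N/\delta))$ expected operations.

**The program.** Write (3) with Batcher's networks, substitute the scores of $w$, and add $w\in[-R,R]^d$. Bound every other variable by $R+dR^2$ in absolute value. The true sorting solution meets these bounds, so the optimum is unchanged.

Shift the variables to be nonnegative, split each equation into two inequalities, and give each inequality its own slack. This produces the standard form above with $N=O(n\log^2n+d)$. The quantity $D$ and all the data norms are polynomial in $ndR$. With $\delta=\tau/\mathrm{poly}(ndR)$, we obtain a point whose objective is at most $\mathrm{OPT}+\tau$ and which violates each original constraint by at most $\tau$.

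**Approximate feasibility.** At a comparator we now have $t_2'-2\tau\le t_1\le t_1'+\tau$, and the input and output sums differ by at most $\tau$. So $(t_1,t_2)$ is within $3\tau$, in maximum norm, of a convex combination of $(t_1',t_2')$ and $(t_2',t_1')$.

Such averaging does not increase the maximum norm of earlier errors. Hence the input of a network with $C$ comparators is within $3C\tau$ of a convex combination of permutations of its output. The output is within $O(n\tau)$ of its sorted rearrangement.

All functions in the derivation of (6) are $\mathrm{poly}(n)$-Lipschitz. Thus the loss at $w$ is at most $\mathrm{OPT}+\mathrm{poly}(n)\tau$. Clip $w$ to $[-R,R]^d$ and take $\tau=\epsilon/\mathrm{poly}(ndR)$. ∎

### A.3 General Convex Case

#### A.3.1 Proof of Theorem 4.6, Part 1

**A point set in the unit square.** Let $t$ be the least positive integer with $4(t+1)2^{-t}\le\epsilon$. Then $2^t=O(\epsilon^{-1}\log(1/\epsilon))$. Put mass $2^{-t}$ on each Hammersley point
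$$2^{-t}\big(p+\tfrac12,\ \mathrm{rev}(p)+\tfrac12\big),\qquad0\le p<2^t,$$
where $\mathrm{rev}$ reverses $t$ binary digits. Every dyadic rectangle of area $2^{-t}$ contains exactly one point.

The mass of any rectangle $(0,\xi_1]\times(0,\xi_2]$ differs from its area by at most $(t+1)2^{-t}\le\epsilon/4$. To see this, split $(0,\xi_1]$ into at most $t$ dyadic intervals of length at least $2^{-t}$, and a remainder inside one interval of length $2^{-t}$. Above each dyadic interval, at most one dyadic rectangle of area $2^{-t}$ is partly covered, which causes an error of at most $2^{-t}$. Above the remainder, both mass and area lie in $[0,2^{-t}]$.

**The weights.** Let $I_0=(0,1]$ and $I_a=(2^{a-1},2^a]$ for $a\ge1$. Place a rescaled copy of the point set in each box $I_a\times I_b$ that meets $(0,k_1]\times(0,k_2]$, with total mass equal to the area of the box. For $i\le k_1$ and $j\le k_2$, let $\omega_{ij}$ be the mass in $(i-1,i]\times(j-1,j]$. The matrix $\omega$ has $O(2^t\log(2k_1)\log(2k_2))$ nonzero entries.

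For $r\le k_1$ and $s\le k_2$, the boxes that meet $(0,r]\times(0,s]$ have total area at most $4rs$. Each intersection is a rectangle anchored at the lower left corner of its box. Summing the errors gives
$$
\big|\omega([r]\times[s])-rs\big|\le\epsilon\,rs .
$$
Since $\omega$ vanishes outside $[k_1]\times[k_2]$, Lemma A.2 shows that all sorted $\tilde u,\tilde v$ satisfy
$$
(1-\epsilon)F_\ell(\tilde u,\tilde v)\le\sum_{i,j}\omega_{ij}\ell(\tilde u_i+\tilde v_j)\le(1+\epsilon)F_\ell(\tilde u,\tilde v).
$$

Every feasible point of (4) has $F_\ell(\tilde u,\tilde v)\ge F_\ell(u,v)$, by Lemma A.1. This gives the left inequality of (5). The choice $\tilde u=u^\downarrow$, $\tilde v=v^\downarrow$ gives the right one. Lemma 3.2 bounds the number of linear inequalities. ∎

#### A.3.2 Proof of Theorem 4.6, Part 2

Assume $K=k_2$, fix $u=0$, and divide both $F_\ell$ and the weights by $k_1$. For $s\in[K]$, let $v^s$ be the indicator vector of $[s]$. Fix a small $\tau\in(0,1/3)$.

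**One set of terms for each $s$.** For the loss $\ell(z)=[z]_++H[z-1]_+$ with $H>0$, the value at $v^s$ is $s$. By (5), there is a point $z^s$, feasible for $v^s$, with objective at most $(1+2\epsilon)s$. Taking $H$ large enough forces $z_p^s\le1+\tau^2$ for all $p$. Put
$$Z_s=\{p:z_p^s>1-3\tau\}.$$
Then $\omega(Z_s)\le(1+2\epsilon)s/(1-3\tau)$.

**The sets are nearly nested.** Let $s\le s'$. By convexity of $\mathcal K$, the point $(z^s+z^{s'})/2$ is feasible for $(v^s+v^{s'})/2$. For the loss $[z-1+\tau]_+$, the value at this input is $\tau s$. Hence (5) gives
$$
\sum_p\omega_p\Big[\frac{z_p^s+z_p^{s'}}2-1+\tau\Big]_+\ge(1-\epsilon)\tau s .
$$
Each bracket is at most $\tau+\tau^2$. It is positive only if both $z_p^s$ and $z_p^{s'}$ exceed $1-2\tau-\tau^2$, and hence only if $p\in Z_s\cap Z_{s'}$. Thus $\omega(Z_s\cap Z_{s'})\ge(1-\epsilon)s/(1+\tau)$. For small enough $\tau$, we conclude that
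$$
(1-3\epsilon)s\le\omega(Z_s\cap Z_{s'})\le\omega(Z_s)\le(1+3\epsilon)s\qquad\text{for all }s\le s'.
$$

**The weights are small.** Set $Z_0=\emptyset$. For $0\le s<K$,
$$
\omega(Z_{s+1}\setminus Z_s)\le(1+3\epsilon)(s+1)-(1-3\epsilon)s\le1+6\epsilon K.
$$
Every index in $Z_K$ belongs to one of these differences, so its weight is at most $1+6\epsilon K$. On the other hand, $\omega(Z_K)\ge(1-3\epsilon)K\ge K/2$. Therefore
$$N\ge|Z_K|\ge\frac{K}{2+12\epsilon K}.\qquad∎$$
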